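\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{de}{Definition}
\newtheorem{rk}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CW}{\mathcal{CW}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ea}{\mathcal{E}_\alpha}
\newcommand{\Pa}{\mathcal{P}_\alpha}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\oF}{{}_0\widetilde{\mathcal{F}}_1}

\begin{document}
\title{Roy's Largest Root Test with Contaminated and Mismatched Secondary Data: Complex Doubly Non-central $F$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the leading eigenvalue of the $F$-matrix formed from $p$ primary and $n\ge m$ secondary complex Gaussian samples of dimension $m$. Dharmawansa, Atapattu, Evans and Debbah expressed its cumulative distribution function (c.d.f.) as a determinant of size $\alpha+1$, where $\alpha=n-m$. They assumed a rank-one signal, zero-mean secondary data and a common covariance matrix. We remove all three assumptions. For arbitrary means and covariances, we write the c.d.f. as an explicit integral of dimension $2\alpha^2+q^2$, where $q$ is the rank of the secondary mean. It reduces to a finite elementary expression if $q=0$, and to a finite sum of Humbert functions if $q=1$. For $q<m$ we also show that a single $\alpha\times\alpha$ Toeplitz determinant approximates the c.d.f. within $C_\alpha(1/p+1/(m-q))$, where $C_\alpha$ depends only on $\alpha$. Both terms are necessary when $\alpha=0$. As an application, take a common covariance and a rank-one signal with signal-to-noise ratio $\omega$ in the primary data and $\eta$ in the secondary data. As $m,p\to\infty$ with $\alpha$ fixed, the limiting receiver operating characteristic (ROC) is an explicit function of the limit of $\omega/(p(m+\eta))$.
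\end{abstract}

\section{Introduction}
A receiver that does not know its noise covariance usually estimates it from secondary data and whitens the primary data with the estimate. Let $R$ and $S$ be the $m\times m$ Gram matrices of $p$ primary and $n$ secondary samples. Roy's test declares a signal when the leading eigenvalue $\lambda_{\max}$ of $S^{-1}R$ is large. For a non-random signal in Gaussian noise, $R$ is non-central Wishart, and the power of the test is determined by the c.d.f. of $\lambda_{\max}$.

For complex data, Dharmawansa, Atapattu, Evans and Debbah \cite[Theorem 3]{source} wrote this c.d.f. as a determinant of size $\alpha+1$, where $\alpha=n-m$, improving on the determinant of size $m$ in \cite{isit}. Their formula stays small in large systems with few spare secondary samples. It requires that (i) the signal have rank one, (ii) the two data sets have the same covariance, and (iii) the secondary data have mean zero. Removing (i) is posed in \cite{source} as an open problem. Assumption (ii) fails in heterogeneous clutter, and (iii) fails when the target or an interferer enters the secondary data.

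Under (ii) and (iii), some formulas for general rank are available. Khatri gave a determinant of size $m$ \cite{khatri69} and, for real data with $\alpha$ odd, a finite series over partitions \cite{khatri72}. Shimizu and Hashiguchi \cite{shimizu} recently gave a complex zonal polynomial series. If both means vanish, unequal covariances can be handled by Jack polynomial series \cite{dubbs}. Much less is known when a non-zero mean is combined with a failure of (ii) or (iii), because the law then depends on several non-commuting matrices. Pillai \cite{pillai} treated the failure of (ii) under an additional condition, and the general expressions we know of are infinite series of invariant polynomials of several matrix arguments \cite{chikuse,diaz}. For $m=1$, closed forms go back to Price \cite{price}. For a single correlated Wishart matrix with a rank-one mean, Dharmawansa and McKay \cite{dm} found the law of the smallest eigenvalue for $n=m$ and in some small dimensions.

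In this paper we remove (i)--(iii) together. Theorem~\ref{main} gives the exact c.d.f. for all means, all positive definite covariances, all $p\ge1$ and all $n\ge m$. The number of integration variables depends only on $\alpha$ and on the rank $q$ of the secondary mean. For $q\le1$ the formula is a finite sum, while for $q\ge2$ an integral over the $q\times q$ unitary group remains. In the setting of the open problem of \cite{source}, it becomes one determinant of size $\alpha$.

The proof has two ingredients. Giving the mean a Gaussian distribution turns a non-central Wishart matrix into a central one, and we invert this operation by an integral over the unitary group. We then use the duality between rows and columns of partitions to replace the integral of size equal to the signal rank by one of size $\alpha$. The joint eigenvalue density is never needed.

Theorem~\ref{approx} is the high dimensional counterpart. For fixed $\alpha$ and $q<m$, it shows that up to an error $O(1/p+1/(m-q))$ the four parameter matrices act only through the spectrum of one explicit matrix. The bound is uniform in these matrices. This extends the limits found in \cite{source} for $\alpha=0$ and supplies a rate. Hard edge expansions were previously obtained for central Jacobi matrices \cite{moreno} and for central correlated Wishart matrices \cite{hhn}.

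Section II formulates the detection problem. Section III presents the exact c.d.f., Section IV studies the ROC in finite and high dimensions, and Section V concludes. The longer proofs are in the appendices.

{\it Notation}: $A^H$ is the conjugate transpose, $\etr(A)=e^{\tr A}$, and $\otimes$ is the Kronecker product. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\prec,\preccurlyeq$ refer to the positive definite order. We define $e_k(A)$ by $\det[I+zA]=\sum_ke_k(A)z^k$. The unitary group is $\UU(k)$, with Haar probability measure ${\rm d}G$. We write $(a)_k=a(a+1)\cdots(a+k-1)$. Binomial coefficients outside their usual range and reciprocal factorials of negative integers are zero. An empty determinant equals one.

\section{Detection Problem Formulation}
We observe independent vectors
\begin{equation}
x_i\sim\mathcal{CN}_m(\mu_i,\Sigma_1),\quad 1\le i\le p,\qquad
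y_j\sim\mathcal{CN}_m(\nu_j,\Sigma_2),\quad 1\le j\le n,
\end{equation}
where $\Sigma_1,\Sigma_2\succ0$, $p\ge1$ and $\alpha=n-m\ge0$. Let $X$ and $Y$ have these vectors as columns, and put $R=XX^H$ and $S=YY^H$. Factor
\[
\sum_i\mu_i\mu_i^H=MM^H,\qquad \sum_j\nu_j\nu_j^H=NN^H,
\]
where $M\in\C^{m\times r}$ and $N\in\C^{m\times q}$ have full column rank. Thus $r\le\min(m,p)$ and $q\le m$. We write $R\sim\CW_m(p,\Sigma_1;M)$ and $S\sim\CW_m(n,\Sigma_2;N)$, and omit the last argument for a central matrix.

The hypothesis $\mathcal H_0$ is $M=0$, and $\mathcal H_1$ is $M\ne0$. The detector chooses $\mathcal H_1$ if $\lambda_{\max}(S^{-1}R)>t$. Its false alarm probability $P_F$ and detection probability $P_D$ are therefore values of $1-F(t)$, where
\begin{equation}
F(t)=\Pr\{\lambda_{\max}(S^{-1}R)\le t\}=\Pr\{R\prec tS\},\qquad t>0 .
\end{equation}
An interferer gives $N\neq0$ under both hypotheses, whereas leakage of the signal gives $N\ne0$ only under $\mathcal H_1$. The model of \cite{source} is $r\le1$, $q=0$, $\Sigma_1=\Sigma_2$.

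\section{C.D.F. of the Maximum Eigenvalue}
\subsection{Preliminaries}
For a partition $\kappa$, let $\kappa'$ be its conjugate, $h_\kappa=h_{\kappa'}$ the product of its hook lengths, and $[a]_\kappa=\prod_i(a-i+1)_{\kappa_i}$. If $\kappa$ has at most $k$ parts, $\rho_\kappa$ denotes the corresponding irreducible polynomial representation of the $k\times k$ matrices, in a basis such that $\rho_\kappa(A^H)=\rho_\kappa(A)^H$. The entries of the $\rho_\kappa$ form a basis of the polynomials on $\C^{k\times k}$. The Schur polynomials $s_\kappa=\tr\rho_\kappa$ are orthonormal on $\UU(k)$ and satisfy \cite{macdonald}
\begin{equation}\label{schur}
s_\kappa(I_k)=\frac{[k]_\kappa}{h_\kappa},\qquad
\etr(A)=\sum_\kappa\frac{s_\kappa(A)}{h_\kappa},\qquad
\det[I+A\otimes B]=\sum_\kappa s_{\kappa'}(A)s_\kappa(B).
\end{equation}
The Bessel function of matrix argument is $\oF(a;A)=\sum_\kappa s_\kappa(A)/(h_\kappa[a]_\kappa)$ \cite{james}.

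\begin{de}
Let $a\ge k\ge1$ be integers and let $f$ be holomorphic near $0\in\C^{k\times k}$. For small $\varrho>0$, put
\begin{equation}\label{borel}
\B_a^U[f(U)]=\prod_{i=1}^k\frac{(a-i)!}{(k-i)!}\int_{\UU(k)}\etr(G^H/\varrho)\,{\det}^{a-k}[\varrho G]\,f(\varrho G)\,{\rm d}G .
\end{equation}
For $k=0$ there is no variable, and $\B_a^U$ is the identity.
\end{de}

This is a matrix Borel transform. For $k=1$ it acts by
\begin{equation}\label{scalar}
\B_a^u\Big[\sum_jc_ju^j\Big]=\sum_j\frac{c_j}{(a)_j}.
\end{equation}

\begin{lem}\label{mom}
Let $a$ be an integer and let $\kappa$ have at most $k$ parts.
\begin{enumerate}
\item[(a)] If $a\ge k$, then $\B_a^U[\rho_\kappa(U)]=I/[a]_\kappa$. Hence (\ref{borel}) does not depend on $\varrho$, and $\B_a^U[\etr(UA)]=\oF(a;A)$.
\item[(b)] If $a\ge1$ and $J\sim\CW_k(a,\Sigma)$, then $\E\rho_\kappa(J)=[a]_\kappa\rho_\kappa(\Sigma)$.
\item[(c)] If $a\ge\kappa_1$ and $J\sim\CW_k(a+k,I)$, then $\E\rho_\kappa(J^{-1})=I/[a]_{\kappa'}$.
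\item[(d)] If $a\ge k$ and $J\sim\CW_j(a+j,I)$, then for all matrices $A_0,A_1,A_2$ of compatible sizes,
\[
\B_a^U\big[\det[A_0+A_1(I_j\otimes U)A_2]\big]=\E\det[A_0+A_1(J^{-1}\otimes I_k)A_2].
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{appA}.
\end{IEEEproof}

Parts (b) and (c) are classical moment formulas \cite{james,khatri66}. The integral for $\oF$ in (a) is that of Leutwyler and Smilga \cite{ls}, a compact analogue of Herz's inverse Laplace transform \cite{herz}.

\subsection{C.D.F. of the Leading Eigenvalue}
For a square matrix $A$, define the $\alpha\times\alpha$ Toeplitz matrix
\begin{equation}
T(A)=\Big[\sum_{k\ge0}\binom{p}{k+i-j}e_k(A)\Big]_{i,j=1,\ldots,\alpha}.
\end{equation}

\begin{thm}\label{main}
Let $R\sim\CW_m(p,\Sigma_1;M)$ and $S\sim\CW_m(n,\Sigma_2;N)$ be independent, with $p\ge1$, $\alpha=n-m\ge0$, and arbitrary ranks $r$ and $q$. For $t>0$, $U\in\C^{r\times r}$ and small $W\in\C^{q\times q}$, put
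\[
\Gamma=\Sigma_1+t(\Sigma_2+NWN^H),\qquad V=\Gamma^{-1}\Sigma_1,\qquad \Delta(U)=\Gamma^{-1}MUM^H(I-V).
\]
Then
\begin{equation}\label{cdf}
F(t)=\B_n^W\Big[{\det}^p[I-V]\,\etr(-M^H\Gamma^{-1}M)\,\Pi(W)\Big],
\end{equation}
where $\Pi$ is the polynomial in the entries of $\Gamma^{-1}$ given by either of the expressions
\begin{align}
\Pi(W)&=\B_p^U\big[\det T(V+\Delta(U))\big]\label{pi1}\\
&=\E\Big\{{\det}^p[I_\alpha+G^H]\,\det\big[I_{\alpha m}+G\otimes V+(GJ^{-1})\otimes\Delta(I_r)\big]\Big\}.\label{pi2}
\end{align}
Here $G$ is Haar distributed on $\UU(\alpha)$, and $J\sim\CW_\alpha(p+\alpha,I)$ is independent of $G$. If $\alpha=0$, then $\Pi=1$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{appB}.
\end{IEEEproof}

Form (\ref{pi1}) suits signals of low rank. With (\ref{pi2}), the c.d.f. is an integral over $2\alpha^2+q^2$ real variables, whatever $m$, $p$ and $r$ are. If $q=0$ there is no $W$, and $F$ is a rational function of $t$ times the exponential of a rational function. For instance, $q=0$ and $\alpha=1$ give
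\[
\Pi=\sum_{j=0}^m\sum_{k=0}^r\binom p{j+k}\frac{(p-k)!}{p!}\,c_{jk},\qquad\text{where }\det[I+xV+y\Delta(I_r)]=\sum_{j,k}c_{jk}x^jy^k .
\]
The next three corollaries show what happens when assumptions (ii), (i) and (iii), respectively, are dropped.

\begin{cor}\label{c1}
Let $q=0$ and $M=a\in\C^m$, with $\Sigma_1,\Sigma_2$ arbitrary. Define $d_0,\ldots,d_\alpha$ by $\sum_kd_ku^k=\det[(1-u)T(V)+uT(V+\Delta(1))]$. Then
\begin{equation}
F(t)={\det}^p[I-V]\;e^{-a^H(\Sigma_1+t\Sigma_2)^{-1}a}\sum_{k=0}^\alpha\frac{d_k}{(p)_k}.
\end{equation}
\end{cor}
\begin{IEEEproof}
Since $\Delta(1)$ has rank one, each $e_k(V+u\Delta(1))$ is affine in $u$. Now use (\ref{scalar}) in (\ref{pi1}).
\end{IEEEproof}

\begin{cor}\label{c2}
Let $q=0$ and $\Sigma_1=\Sigma_2=\Sigma$, and let $\Theta=\Sigma^{-1}MM^H$ have any rank $r$. With $v=1/(1+t)$,
\begin{equation}
F(t)=(1-v)^{mp}e^{-v\tr\Theta}\det[D_{i,j}]_{i,j=1,\ldots,\alpha},
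\end{equation}
where
\[
D_{i,j}=\sum_{k=0}^re_k(\Theta)\,v^k(1-v)^k\frac{(p+i-1-k)!}{(p+i-1)!}\sum_{l\ge0}\binom{m+i-1-k}{l}\binom{p}{l+k+j-i}v^l .
\]
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{appC}.
\end{IEEEproof}

For $r=1$ this is another expression for the c.d.f. in \cite[Theorem 3]{source}. For example, at $m=\alpha=1$ and $\Theta=\omega$, both give $(1-v)^pe^{-\omega v}(1+pv+\omega v(1-v))$.

A non-zero secondary mean brings in Humbert's function
\[
\Phi_3(\beta,\gamma;x,y)=\sum_{i,j\ge0}\frac{(\beta)_j\,x^jy^i}{(\gamma)_{i+j}\,j!\,i!},
\]
which also appears in the single-matrix results of \cite{dm}.

\begin{cor}\label{c3}
Let $N=b\in\C^m$, with $M,\Sigma_1,\Sigma_2$ arbitrary. Put $\Gamma_0=\Sigma_1+t\Sigma_2$ and
\[
\eta=b^H\Sigma_2^{-1}b,\qquad g=t\,b^H\Gamma_0^{-1}b,\qquad h=t\,\|M^H\Gamma_0^{-1}b\|^2 .
\]
Substituting
\begin{equation}\label{sm}
\Gamma^{-1}=\Gamma_0^{-1}-y\,t\,\Gamma_0^{-1}bb^H\Gamma_0^{-1}
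\end{equation}
in $\Pi$ gives a polynomial $\widetilde\Pi(y)$ of degree at most $2\alpha$. If $(1+(\eta-g)y)^p\,\widetilde\Pi(y)=\sum_kc_ky^k$, then
\begin{equation}
F(t)={\det}^p[t\Gamma_0^{-1}\Sigma_2]\,\etr(-M^H\Gamma_0^{-1}M)\,e^{-g}\sum_{k=0}^{p+2\alpha}\frac{c_k}{(n)_k}\,\Phi_3(n,n+k;g,h).
\end{equation}
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{appC}.
\end{IEEEproof}

\section{ROC of the Leading Eigenvalue Based Test}
\subsection{Finite Dimensional Analysis}
Theorem~\ref{main} describes the ROC parametrically in $t$. We record two cases with $n=m$, where $\Pi=1$.

If the covariances differ and $N=0$ under both hypotheses, then
\begin{align*}
P_F&=1-{\det}^{-p}[I+t^{-1}\Sigma_2^{-1}\Sigma_1],\\
P_D&=1-(1-P_F)\etr\big(-M^H(\Sigma_1+t\Sigma_2)^{-1}M\big).
\end{align*}

Next let $\Sigma_1=\Sigma_2=\Sigma$, with $N=0$ under $\mathcal H_0$ and $N=b$ under $\mathcal H_1$. The threshold can be eliminated, since $v=1/(1+t)=1-(1-P_F)^{1/(mp)}$. Put $\omega=\tr(M^H\Sigma^{-1}M)$ and $\chi=\|M^H\Sigma^{-1}b\|^2$. Corollary~\ref{c3} gives
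\begin{equation}
P_D=1-(1-P_F)e^{-\omega v-\eta(1-v)}\sum_{k=0}^p\binom pk\frac{(\eta v)^k}{(m)_k}\Phi_3\big(m,m+k;\eta(1-v),\chi v(1-v)\big).
\end{equation}
For $b=0$ this reduces to the profile $P_D=1-(1-P_F)e^{-\omega v}$ of \cite{source}.

\subsection{High Dimensional Analysis}
For a square matrix $A$, put
\begin{equation}\label{Edef}
\Ea(A)=\etr(-A)\,\Pa(A),\qquad \Pa(A)=\det\Big[\sum_{k\ge0}\frac{e_k(A)}{(k+i-j)!}\Big]_{i,j=1,\ldots,\alpha}.
\end{equation}
This function depends only on the non-zero eigenvalues of $A$. It gives the law of the smallest eigenvalue of a central correlated Wishart matrix; see (\ref{gap}) below, and \cite{wirtz} for a determinant of the same size.

\begin{thm}\label{approx}
In the setting of Theorem~\ref{main}, assume $q<m$. Let $\eta_1,\ldots,\eta_q$ be the non-zero eigenvalues of $\Sigma_2^{-1}NN^H$, and let $n_*\in[n-q,n]$ be the unique positive solution of
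\begin{equation}\label{nstar}
\frac{n-q}{n_*}+\sum_{i=1}^q\frac1{n_*+\eta_i}=1 .
\end{equation}
Put $K=(\Sigma_2+NN^H/n_*)^{-1}(p\Sigma_1+MM^H)$. Then
\begin{equation}\label{bound}
\sup_{t>0}\big|F(t)-\Ea(K/t)\big|\le C_\alpha\Big(\frac1p+\frac1{m-q}\Big),
\end{equation}
where $C_\alpha$ depends only on $\alpha$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{appD}.
\end{IEEEproof}

Equation (\ref{nstar}) is the deterministic equivalent equation for information-plus-noise matrices \cite{dozier}, evaluated at the origin. Theorem~\ref{approx} needs no bound on the $\eta_i$, and it allows $q/n\to1$.

\begin{rk}
For $\alpha=0$, neither term in (\ref{bound}) can be reduced in order. Take $\Sigma_2=I$ and let $u$ be the first coordinate vector. If $M=0$, $N\to0$ and $\Sigma_1\to uu^H$, the error at $t=p$ tends to $(1+1/p)^{-p}-e^{-1}$, which has order $1/p$.

Next let $q\ge1$, $d=m-q$, $NN^H=\eta\diag(I_q,0)$ and $M=\sqrt\eta\,u$, and let $\Sigma_1\to0$. Then $\eta/\lambda_{\max}$ tends to the squared distance from the first row of $Y$ to the span of the others. As $\eta\to\infty$, $1/\lambda_{\max}$ therefore tends in law to the squared modulus of one coordinate of a uniform unit vector in $\C^{d+1}$. Also $\tr K\to d$. The error at $t=d$ tends to $e^{-1}-(1-1/d)^d$, which has order $1/d$.
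\end{rk}

We apply the theorem to signal leakage. With $I_\nu(\cdot)$ the modified Bessel function, put
\begin{equation}
L_\zeta(y)=e^{-(1+\zeta)y}\det\big[I_{i-j}(2\sqrt y)+\zeta\sqrt y\,I_{i-j+1}(2\sqrt y)\big]_{i,j=1,\ldots,\alpha},\qquad L_\infty=0 .
\end{equation}
Here $L_0$ is the classical hard edge law \cite{fh}, and $L_\zeta$ is a spiked hard edge law of the kind studied in \cite{rr}.

\begin{cor}\label{c4}
Fix $\alpha$ and $P_F\in(0,1)$, and let $m,p\to\infty$. Suppose $\Sigma_1=\Sigma_2=\Sigma$. Under $\mathcal H_0$ let $N=0$, and under $\mathcal H_1$ let $M=a$ and $N=b$, where $b$ is a possibly zero multiple of the vector $a$. Put $\omega=a^H\Sigma^{-1}a$ and $\eta=b^H\Sigma^{-1}b$. If
\[
\frac{\omega}{p(m+\eta)}\to\zeta\in[0,\infty],
\]
then $P_D\to1-L_\zeta(y_0)$, where $y_0>0$ is the unique solution of $L_0(y_0)=1-P_F$. The limit increases strictly from $P_F$ to $1$ as $\zeta$ goes from $0$ to $\infty$.
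\end{cor}
\begin{IEEEproof}
Take $t=mp/y$ with $y>0$. Then $K/t$ has $m-1$ eigenvalues equal to $y/m$. The remaining one is $y(p+\omega)/(mp(1+\eta/n_*))$, which tends to $\zeta y$ because $n_*/m\to1$.

For $\zeta<\infty$ we get $e_k(K/t)\to y^k(1+k\zeta)/k!$, with the domination $e_k(K/t)\le(\tr K/t)^k/k!$. Hence the $(i,j)$ entry in (\ref{Edef}) tends to $y^{(j-i)/2}$ times the $(i,j)$ entry in $L_\zeta$. Theorem~\ref{approx} gives $F(mp/y)\to L_\zeta(y)$. For $\zeta=\infty$ the same holds by Lemma~\ref{smooth}(a) in Appendix~\ref{appD}.

By (\ref{toep}), (\ref{gap}) and the same lemma, $L_\zeta(y)$ is non-increasing in each variable and lies between $e^{-(1+\zeta)y}$ and a constant times $e^{-(1+\zeta)y/4}$. Being analytic and non-constant, it is strictly decreasing in each variable. So the threshold satisfies $mp/t\to y_0$, and the claim follows by the monotonicity of $F$.
\end{IEEEproof}

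For $\alpha=0$ the limit is $1-(1-P_F)^{1+\zeta}$, which agrees with \cite{source} when $\eta=0$. Leakage becomes relevant when $\eta$ reaches the order of $m$. If $\eta=\epsilon\omega$ and $\epsilon p\to\infty$, then $\zeta=0$. In that case the test is asymptotically powerless, however strong the signal is.

\section{Conclusion}
We have obtained the exact c.d.f. of Roy's largest root for complex Gaussian data with $n\ge m$ and with arbitrary means and covariances in both samples. The dimension of the resulting integral is governed by $n-m$ and the rank $q$ of the secondary mean. For $q<m$, a single Toeplitz determinant gives a uniform approximation, from which we derived the limiting ROC under signal leakage. We have not found a finite formula for $q\ge2$, nor the best dependence of $C_\alpha$ on $\alpha$. The latter would be needed to reach the regime $m/n\to c<1$.

\appendices
\section{Proof of Lemma \ref{mom}}\label{appA}
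(a) The operator $\B_a^U[\rho_\kappa(U)]$ commutes with $\rho_\kappa(\UU(k))$, so it is scalar by Schur's lemma. To find its trace, put $\mu_i=\kappa_i+a-k$ for $1\le i\le k$, so that ${\det}^{a-k}\cdot s_\kappa=s_\mu$. By (\ref{schur}) and orthonormality, the integral in (\ref{borel}) with $f=s_\kappa$ equals
\[
\frac1{h_\mu}=\frac{s_\mu(I_k)}{[k]_\mu}=\frac{s_\kappa(I_k)}{[a]_\kappa}\prod_{i=1}^k\frac{(k-i)!}{(a-i)!}.
\]
The scalar is thus $1/[a]_\kappa$. The other two claims follow by integrating Taylor series term by term.

(b), (c) In (b) we may take $\Sigma=I$, since $\rho_\kappa$ is multiplicative. The diagonal entry of $\rho_\kappa(A)$ at a unit highest weight vector is $\prod_j\delta_j(A)^{\kappa_j-\kappa_{j+1}}$, where $\delta_j$ is the $j$th leading principal minor.

In (b), Bartlett's decomposition gives $\delta_j(J)=\gamma_1\cdots\gamma_j$, with independent gamma variables $\gamma_i$ of shape $a-i+1$, and $\gamma_i=0$ for $i>a$. The entry therefore has mean $[a]_\kappa$. In (c), the decomposition in the reverse order gives $\delta_j(J^{-1})=(\gamma_1\cdots\gamma_j)^{-1}$, with shapes $a+i$. The entry then has mean
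\begin{equation}\label{cols}
\prod_i\frac{(a+i-1-\kappa_i)!}{(a+i-1)!}=\frac1{[a]_{\kappa'}} .
\end{equation}
The average of this entry over unitary conjugates of $A$ is $s_\kappa(A)/s_\kappa(I_k)$. Hence the positive semi-definite operators $\rho_\kappa(J^{\pm1})$ have integrable traces, and are integrable. Their means are scalar by Schur's lemma, which proves (b) and (c).

(d) By the Cauchy--Binet formula, $\det[A_0+A_1ZA_2]$ is a linear combination of the minors of $Z$. These minors are the entries of the action of $Z$ on the exterior algebra of $\C^j\otimes\C^k$. Skew Howe duality \cite{howe} states that, in a fixed basis, $A\otimes U$ acts on this algebra as
\[
\bigoplus_\kappa\rho_{\kappa'}(A)\otimes\rho_\kappa(U),
\]
where $\kappa$ has at most $k$ rows and $j$ columns. By (a), applying $\B_a^U$ to the action of $I_j\otimes U$ gives $1/[a]_\kappa$ on the block $\kappa$. Since $\kappa_1'\le k\le a$, part (c) shows that the mean action of $J^{-1}\otimes I_k$ is the same.

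\section{Proof of Theorem \ref{main}}\label{appB}
We first show how to recover non-central expectations from central ones.

\begin{lem}\label{derand}
Let $\varphi$ be measurable and of at most polynomial growth on the positive semi-definite matrices. Let $\Phi(\Sigma)$ be its mean under $\CW_m(a,\Sigma)$. Then $\Phi$ extends holomorphically to a complex neighborhood of each $\Sigma\succ0$. If $M\in\C^{m\times k}$ with $k\le a$, the mean of $\varphi$ under $\CW_m(a,\Sigma;M)$ is $\B_a^U[\Phi(\Sigma+MUM^H)]$.
\end{lem}
\begin{IEEEproof}
The extension is $\pi^{-ma}{\det}^{-a}[\Sigma]\int\varphi(XX^H)\etr(-\Sigma^{-1}XX^H)\,{\rm d}X$, the integral being over $\C^{m\times a}$. Let $\E_0$ refer to independent $\mathcal{CN}_m(0,\Sigma)$ columns of $X$. Put $\Omega=M^H\Sigma^{-1}M$ and $\Lambda=M^H\Sigma^{-1}XX^H\Sigma^{-1}M$. Woodbury's identity gives
\[
\Phi(\Sigma+MUM^H)=\E_0\{\varphi(XX^H)L(U)\},\qquad
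L(U)=\frac{\etr\big(U(I+\Omega U)^{-1}\Lambda\big)}{{\det}^a[I+\Omega U]} .
\]
For $Z\in\C^{k\times a}$, the likelihood ratio of mean $MZ$ against mean zero is
\[
\exp\big(-\tr(\Omega ZZ^H)+2\Re\tr(Z^HM^H\Sigma^{-1}X)\big).
\]
We have $\int_{\UU(a)}e^{2\Re\tr(AG)}{\rm d}G=\oF(a;AA^H)$ \cite{james}. Hence the average of this ratio over $Z\mapsto ZG$ is $\psi(ZZ^H)$, where
\[
\psi(A)=\etr(-\Omega A)\,\oF(a;A\Lambda).
\]
Taking $Z=[I_k\ 0]$ shows that the required mean is $\E_0\{\varphi(XX^H)\psi(I)\}$. If instead $Z$ has independent $\mathcal{CN}_k(0,U)$ columns with $U\succ0$, the data are centered with covariance $\Sigma+MUM^H$. Thus $L(U)=\E\psi(J)$ with $J\sim\CW_k(a,U)$.

Fix $X$. By Lemma~\ref{mom}(a), $\psi$ is entire and $|\psi(A)|\le Ce^{c\|A\|}$. Cauchy's estimate shows that its homogeneous parts satisfy $\sum_j|\psi_j(A)|\le2Ce^{2c\|A\|}$. Write $\psi_j(A)=\sum_{|\kappa|=j}\tr(\rho_\kappa(A)\Psi_\kappa)$. For small $U\succ0$ we may integrate term by term, and Lemma~\ref{mom}(b) gives
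\[
L(U)=\sum_j\sum_{|\kappa|=j}[a]_\kappa\tr(\rho_\kappa(U)\Psi_\kappa).
\]
A polynomial is determined by its values on positive definite matrices, so this is the Taylor series of $L$. By Lemma~\ref{mom}(a), $\B_a^U[L]=\sum_j\psi_j(I)=\psi(I)$.

Finally, for a small $\varrho$ independent of $X$, we have $|L(\varrho G)|\le C'e^{2\varrho\tr\Lambda}$, which is integrable against $|\varphi|$. Fubini's theorem lets us exchange $\B_a^U$ and $\E_0$.
\end{IEEEproof}

{\it Step 1: central identities.} The Haar average over $\UU(\alpha)$ of $\prod_lf(z_l)$, where the $z_l$ are the eigenvalues, is the $\alpha\times\alpha$ Toeplitz determinant with symbol $f$. Combining this with (\ref{schur}) and orthonormality gives two cases of Gessel's identity \cite{gessel}:
\begin{align}
\det T(A)&=\int_{\UU(\alpha)}{\det}^p[I+G^H]\det[I+G\otimes A]\,{\rm d}G=\sum_{\kappa_1\le\alpha}\frac{[p]_\kappa}{h_\kappa}s_\kappa(A),\label{gessel}\\
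\Pa(A)&=\int_{\UU(\alpha)}\etr(G^H/\varrho)\det[I+\varrho G\otimes A]\,{\rm d}G=\sum_{\kappa_1\le\alpha}\frac{s_\kappa(A)}{h_\kappa},\label{toep}
\end{align}
for any $\varrho>0$. Let $S_0\sim\CW_k(k+\alpha,I)$ and $A\succcurlyeq0$. The density of $S_0$ is proportional to ${\det}^\alpha[S_0]\etr(-S_0)$. Translating the variable by $A$, as in \cite{khatri72}, and using (\ref{schur}) and Lemma~\ref{mom}(c), we get
\begin{equation}\label{gap}
\Pr\{S_0\succ A\}=\etr(-A)\,\E\,{\det}^\alpha[I+S_0^{-1}A]
=\etr(-A)\sum_{\kappa_1\le\alpha}\frac{s_{\kappa'}(I_\alpha)}{[\alpha]_{\kappa'}}s_\kappa(A)=\Ea(A).
\end{equation}

{\it Step 2: the case $q=0$.} Put $P=(t\Sigma_2)^{-1}$, so that $\Gamma=\Sigma_1+P^{-1}$ and $\Gamma^{-1}P^{-1}=I-V$. Conditioning on $R$ and using (\ref{gap}) gives
\[
F(t)=\E\{\etr(-PR)\,\Pa(PR)\}.
\]
Completing the square in the density of $X$ shows that
\[
\E\etr(-PR)={\det}^p[I-V]\etr(-M^H\Gamma^{-1}M).
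\]
It also shows that the law of $R$, weighted by $\etr(-PR)$ and normalized, is $\CW_m(p,\widetilde\Sigma;\widetilde M)$, where
\[
\widetilde\Sigma=(\Sigma_1^{-1}+P)^{-1}=P^{-1}V,\qquad \widetilde M=P^{-1}\Gamma^{-1}M .
\]
By (\ref{gessel}), (\ref{toep}) and Lemma~\ref{mom}(b), the mean of $\Pa(PR)$ under a central law $\CW_m(p,\Sigma)$ is $\det T(P\Sigma)$. Since
\[
P(\widetilde\Sigma+\widetilde MU\widetilde M^H)=V+\Delta(U),
\]
Lemma~\ref{derand} yields (\ref{cdf}) with (\ref{pi1}).

{\it Step 3: general $q$.} Apply Lemma~\ref{derand} to $S$, with the bounded function $\varphi(A)=\Pr\{R\prec tA\}$. Step 2 computes its central mean $\Phi(\Sigma_2)$ for every $\Sigma_2\succ0$. The resulting expression is holomorphic in $\Sigma_2$ wherever $\Sigma_1+t\Sigma_2$ is invertible. Holomorphic functions that agree on an open set of Hermitian matrices agree in a complex neighborhood of it. We may therefore substitute $\Sigma_2+NWN^H$ for $\Sigma_2$, which proves (\ref{cdf}) with (\ref{pi1}) in general.

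{\it Step 4: the dual form.} Insert the integral (\ref{gessel}) in (\ref{pi1}). For fixed $G$, apply Lemma~\ref{mom}(d) with $(a,j,k)=(p,\alpha,r)$ and
\[
A_0=I+G\otimes V,\qquad A_1=G\otimes\Gamma^{-1}M,\qquad A_2=I_\alpha\otimes M^H(I-V).
\]
This gives (\ref{pi2}).

\section{Proofs of Corollaries \ref{c2} and \ref{c3}}\label{appC}
{\it Corollary~\ref{c2}.} Here $V=vI$, and $\Delta:=\Delta(I_r)=v(1-v)\Theta$. We must show that $\Pi=\det[D_{i,j}]$. Let $z_1,\ldots,z_\alpha$ be the eigenvalues of $G$ in (\ref{gessel}), and put $y_l=z_l/(1+vz_l)$. By (\ref{schur}) and Lemma~\ref{mom}(a),
\begin{equation}\label{c2a}
\B_p^U\big[\det[I+G\otimes(vI+\Delta(U))]\big]=\prod_l(1+vz_l)^m\sum_\kappa\frac{s_\kappa(\Delta)s_{\kappa'}(y)}{[p]_\kappa},
\end{equation}
where $\kappa$ has at most $r$ rows and $\alpha$ columns. Put $k_j=\kappa_j'+\alpha-j$, so that $r+\alpha-1\ge k_1>\cdots>k_\alpha\ge0$, and let $\mathcal V(y)=\det[y_l^{\alpha-j}]$. The dual Jacobi--Trudi formula, the alternant formula \cite{macdonald} and (\ref{cols}) give
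\[
s_\kappa(\Delta)=\det[e_{k_j-\alpha+i}(\Delta)],\qquad s_{\kappa'}(y)=\frac{\det[y_l^{k_j}]}{\mathcal V(y)},\qquad
\frac1{[p]_\kappa}=\prod_j\frac{(p+\alpha-1-k_j)!}{(p+j-1)!}.
\]
By the Cauchy--Binet formula, the sum in (\ref{c2a}) equals
\[
\frac1{\mathcal V(y)}\det\Big[\sum_{k=0}^re_k(\Delta)\frac{(p+i-1-k)!}{(p+i-1)!}\,y_l^{k+\alpha-i}\Big]_{i,l=1,\ldots,\alpha}.
\]
Moreover $\mathcal V(y)=\mathcal V(z)\prod_l(1+vz_l)^{1-\alpha}$. Multiply (\ref{c2a}) by $\prod_l(1+1/z_l)^p$ and integrate against Weyl's density $|\mathcal V(z)|^2/\alpha!$. By Andr\'eief's identity, $\Pi$ is the determinant whose $(i,j)$ entry is the constant term in $z$ of
\[
\sum_{k=0}^re_k(\Delta)\frac{(p+i-1-k)!}{(p+i-1)!}(1+1/z)^p(1+vz)^{m+i-1-k}z^{k+j-i}.
\]
This constant term is $D_{i,j}$.

{\it Corollary~\ref{c3}.} Now $W=w$ is a scalar. With $y=w/(1+gw)$, (\ref{sm}) is the Sherman--Morrison formula. It follows that
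\begin{align*}
\det[I-V]&=\det[t\Gamma_0^{-1}\Sigma_2]\,\frac{1+\eta w}{1+gw}=\det[t\Gamma_0^{-1}\Sigma_2]\,(1+(\eta-g)y),\\
\etr(-M^H\Gamma^{-1}M)&=\etr(-M^H\Gamma_0^{-1}M)\,e^{hy}.
\end{align*}
With $A=MUM^H$, a Schur complement gives
\[
\det[I+z(V+\Delta(U))]=\det\begin{bmatrix}I+z\Gamma^{-1}(\Sigma_1+A)&z\Gamma^{-1}A\\ \Gamma^{-1}\Sigma_1&I\end{bmatrix}.
\]
The block matrix is affine in $y$, and the coefficient of $y$ has rank at most one in each block row. So the entries of $T(V+\Delta(U))$ have degree at most $2$ in $y$, and $\deg\widetilde\Pi\le2\alpha$.

By (\ref{scalar}) and Kummer's transformation,
\[
\B_n^w[y^k]=\frac{{}_1F_1(k;n+k;-g)}{(n)_k}=e^{-g}\sum_{j\ge0}\frac{(n)_j\,g^j}{j!\,(n)_{k+j}} .
\]
The series for $e^{hy}$ converges uniformly on the circle of integration. Hence $\B_n^w[y^ke^{hy}]=e^{-g}\Phi_3(n,n+k;g,h)/(n)_k$. Substitution in (\ref{cdf}) finishes the proof.

\section{Proof of Theorem \ref{approx}}\label{appD}
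In this appendix $C$ denotes constants that depend only on $\alpha$. By (\ref{gap}), $\Ea$ takes values in $[0,1]$ on positive semi-definite matrices and is non-increasing there.

Call a random matrix $A\succcurlyeq0$ {\it $\epsilon$-concentrated} if both $\E\|A-\E A\|_F^2$ and $\Var(\tr A)$ are at most $\epsilon(\tr\E A)^2$. Suppose that $Z$ has $k$ independent complex Gaussian columns with a common covariance $\Sigma\succcurlyeq0$, and let $\mu=\E Z$. For $A=ZZ^H$, the two quantities are
\[
k(\tr\Sigma)^2+2\|\mu\|_F^2\tr\Sigma\qquad\text{and}\qquad k\tr(\Sigma^2)+2\tr(\mu^H\Sigma\mu).
\]
Since $\tr\E A=k\tr\Sigma+\|\mu\|_F^2$, we conclude that
\begin{equation}\label{gram}
ZZ^H\text{ is $(1/k)$-concentrated.}
\end{equation}

\begin{lem}\label{smooth}
Let $A\succcurlyeq0$ be of any size, with $\tau=\tr A>0$.
\begin{enumerate}
\item[(a)] If $E$ is a complex matrix with $\max(\|E\|_F,|\tr E|)\le\tau/2$, then $|\Ea(A+E)|\le Ce^{-\tau/4}$.
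\item[(b)] For $z\ge0$, we have $0\le\Ea(A)-\Ea((1+z)A)\le Cze^{-\tau/4}$.
\item[(c)] If $A'$ is $\epsilon$-concentrated with mean $A$, then $|\E\,\Ea(A')-\Ea(A)|\le C\epsilon$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The bound $|1+\lambda|^2\le e^{2\Re\lambda+|\lambda|^2}$ and Schur's inequality give $|\det[I+Z]|\le\exp(|\tr Z|+\|Z\|_F^2/2)$. Use this in (\ref{toep}) with $\varrho=\tau^{-2/3}$. Both $\|A+E\|_F$ and $|\tr(A+E)|$ are at most $2\tau$, so
\[
|\Ea(A+E)|\le\exp\big(-\tau/2+3\alpha\tau^{2/3}+2\alpha\tau^{1/3}\big).
\]
This proves (a). For $z\le1/4$, (b) follows from Cauchy's estimate on the disc $|z|\le1/2$. For $z>1/4$ it follows from $\Ea(A)\le Ce^{-\tau/4}$.

For (c), put $E=A'-A$ and $\delta=\max(\|E\|_F,|\tr E|)/\tau$, so that $\E\delta^2\le2\epsilon$. By (a), the $j$th Taylor coefficient of $z\mapsto\Ea(A+zE)$ has modulus at most $C(2\delta)^j$. The first coefficient $l(E)$ is linear in $E$, so it has mean zero. We claim that
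\[
|\Ea(A')-\Ea(A)-l(E)|\le C\delta^2 .
\]
For $\delta\le1/4$ this follows by summing the series. For $\delta>1/4$ the left side is at most $1+C\delta$, which also suffices. Taking expectations proves (c).
\end{IEEEproof}

\begin{lem}\label{inv}
Let $S_1\sim\CW_q(n,I;\Omega^{1/2})$ with $\Omega=\diag(\eta_1,\ldots,\eta_q)$ and $\ell=n-q\ge10$. Put $Q=S_1^{-1}$.
\begin{enumerate}
\item[(a)] For every fixed matrix $A$ with $q$ rows, $A^HQA$ is $(\ell-1)^{-1}$-concentrated.
\item[(b)] We have $\ell\,\E Q=\diag(\theta_1,\ldots,\theta_q)$, where $\theta_i=(1+O(1/\ell))\,n_*/(n_*+\eta_i)$ with an absolute implied constant.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) The density of $S_1$ is proportional to ${\det}^\ell[S_1]\etr(-S_1)\oF(n;\Omega^{1/2}S_1\Omega^{1/2})$ \cite{james}. In particular $\E\|Q\|^k<\infty$ for $k\le\ell$.

We first check that $\oF(n;A)$ is log-concave on the $q\times q$ matrices $A\succcurlyeq0$. By Lemma~\ref{mom}(d),
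\[
\B_n^U\big[{\det}^j[I+UA/j]\big]=c_j\int_{J\succ0}\det[J\otimes I_q+I_j\otimes A/j]\,{\det}^{\ell}[J]\etr(-J)\,{\rm d}J,
\]
where $J$ is $j\times j$ and $c_j>0$. The integrand is jointly log-concave in $(J,A)$, so the integral is log-concave in $A$ by Pr\'ekopa's theorem \cite{prekopa}. As $j\to\infty$, the left side tends to $\B_n^U[\etr(UA)]=\oF(n;A)$, which is therefore log-concave.

Thus the density is $e^{-\Psi}$, where the Hessian of $\Psi$ in a Hermitian direction $E$ is at least $\ell\tr(QEQE)$. The Brascamp--Lieb inequality \cite{bl} states that $\Var f\le\E\langle\nabla f,(\nabla^2\Psi)^{-1}\nabla f\rangle$. Apply it to $f=\tr(EQ)$, whose gradient is $-QEQ$. We obtain
\begin{equation}\label{blq}
\E\big|\tr\big(E(Q-\E Q)\big)\big|^2\le\ell^{-1}\,\E\tr(EQE^HQ).
\end{equation}
This extends to all complex $E$, because both sides are additive over the Hermitian and skew-Hermitian parts of $E$. In particular, for fixed vectors $u$ and $w$,
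\begin{equation}\label{entry}
\E|u^H(Q-\E Q)w|^2\le\ell^{-1}\,\E\{(u^HQu)(w^HQw)\}.
\end{equation}
Let $f=\tr(A^HQA)$. Taking $E=AA^H$ in (\ref{blq}) gives $\Var f\le\E f^2/\ell$, and hence $\E f^2/\ell\le(\E f)^2/(\ell-1)$. Summing (\ref{entry}) over pairs of columns of $A$ gives $\E\|A^H(Q-\E Q)A\|_F^2\le\E f^2/\ell$. This proves (a).

(b) The law of $Q$ is invariant under conjugation by diagonal unitary matrices, so $\E Q$ is diagonal. Write $S_1=Y_1Y_1^H$ with $Y_1=N_1+Z$, where $N_1N_1^H=\Omega$ and $Z$ is a standard complex Gaussian $q\times n$ matrix. Put $\phi=1+\tr Q$. We use Gaussian integration by parts:
\[
\E\{Z_{ij}f\}=\E\frac{\partial f}{\partial\overline{Z}_{ij}},\qquad\text{with}\quad
\frac{\partial Q_{ab}}{\partial\overline Z_{ij}}=-(QY_1)_{aj}Q_{ib}.
\]
It applies below because the functions and their derivatives are integrable, and almost every coordinate line avoids the set where $S_1$ is singular.

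First, $\E\{QZ\}=-\E\{(\tr Q)QY_1\}$, that is, $\E\{\phi\,QY_1\}=(\E Q)N_1$. Hence
\[
\E\{\phi\,(N_1Y_1^HQ)_{ii}\}=\eta_i\,\E Q_{ii}.
\]
Second, since $\tr(Y_1^HQY_1)=q$,
\[
\E\{\phi\,(ZY_1^HQ)_{ii}\}=\ell\,\E\{\phi\,Q_{ii}\}-\E(Q^2)_{ii}.
\]
The two left sides add up to $\E\phi$. Put $x=\ell\,\E\phi=\ell+\sum_j\theta_j$. Adding the identities and multiplying by $\ell$ gives
\begin{equation}\label{loop}
(\eta_i+x)\theta_i=x-\ell^2\Cov(\tr Q,Q_{ii})+\ell\,\E(Q^2)_{ii}.
\end{equation}
By (a) and the Cauchy--Schwarz inequality, $\ell^2|\Cov(\tr Q,Q_{ii})|\le x\theta_i/(\ell-1)$. By (\ref{entry}) and $\theta_i\le x$,
\[
\ell\,\E(Q^2)_{ii}\le\frac{\theta_i^2}\ell+\E\{Q_{ii}\tr Q\}\le\frac{x\theta_i}\ell+\frac{x\theta_i}{\ell(\ell-1)}=\frac{x\theta_i}{\ell-1}.
\]
So (\ref{loop}) gives $\theta_i=x/(\eta_i+x(1+\epsilon_i))$ with $|\epsilon_i|\le\epsilon:=2/(\ell-1)$. The definition of $x$ now reads
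\[
\frac\ell x+\sum_i\frac1{\eta_i+x(1+\epsilon_i)}=1 .
\]
The left side of (\ref{nstar}) is decreasing in $n_*$, so $x(1-\epsilon)\le n_*\le x(1+\epsilon)$. This proves (b).
\end{IEEEproof}

We now prove the theorem. Put $d=m-q$ and $\ell=n-q=d+\alpha$. We may assume $d\ge10+\alpha$, since otherwise (\ref{bound}) is trivial. Apply a common linear transformation to both samples so that $\Sigma_2=I$ and $NN^H=\diag(\eta_1,\ldots,\eta_q,0,\ldots,0)$. Rescale $X$ so that $t=1$, and write $\bar R=\E R=p\Sigma_1+MM^H$.

If $q=0$, then $F(1)=\E\,\Ea(R)$ by (\ref{gap}), and the result follows from (\ref{gram}) and Lemma~\ref{smooth}(c). Let $q\ge1$.

{\it Step 1: integrating out the central block.} Let $X_1$ and $Y_1$ be the first $q$ rows of $X$ and $Y$, and let $Y_2$ be the last $d$ rows of $Y$. Put
\[
Q=(Y_1Y_1^H)^{-1},\qquad \Xi=Y_2Y_1^HQ^{1/2},\qquad S_2=Y_2(I-Y_1^HQY_1)Y_2^H .
\]
Since $Y_2$ is standard Gaussian, these three matrices are independent, $\Xi$ is standard Gaussian, and $S_2\sim\CW_d(d+\alpha,I)$. Block inversion gives
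\[
S^{-1}=\diag(Q,0)+B^HS_2^{-1}B,\qquad B=[\,-\Xi Q^{1/2}\ \ I_d\,].
\]
Put $D=X_1^HQX_1$ and $Z=BX$. The event $R\prec S$ is the event $D+Z^HS_2^{-1}Z\prec I$. By (\ref{gap}), its probability given $(X,Q,\Xi)$ is $\Ea(Z(I-D)^{-1}Z^H)$ if $D\prec I$, and zero otherwise.

This conditional probability differs from $\Ea(ZZ^H)$ by at most $C\|D\|e^{-\|Z\|_F^2/4}$. For $\|D\|\le1/2$, this follows from $I\preccurlyeq(I-D)^{-1}\preccurlyeq(1+2\|D\|)I$ and Lemma~\ref{smooth}(b). For $\|D\|>1/2$, it follows from monotonicity and Lemma~\ref{smooth}(a). Given $X$ and $Q$, the $d$ columns of $Z^H$ are independent Gaussian vectors with covariance $D$. Hence
\[
\|D\|\,\E\{e^{-\|Z\|_F^2/4}\mid X,Q\}\le\|D\|\,{\det}^{-d}[I+D/4]\le4/d .
\]
Therefore $|F(1)-\E\,\Ea(ZZ^H)|\le C/d$.

{\it Step 2: three applications of Lemma~\ref{smooth}(c).} Given $B$, the matrix $Z$ has $p$ independent Gaussian columns with a common covariance. By (\ref{gram}), we may replace $ZZ^H$ by $B\bar RB^H$ at a cost of $C/p$.

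The latter matrix has the same non-zero eigenvalues as $\bar R^{1/2}B^HB\bar R^{1/2}$. Given $Q$, the matrix $\bar R^{1/2}B^H$ has $d$ independent Gaussian columns with a common covariance. At a cost of $C/d$ we may thus pass to the conditional mean
\[
\bar R^{1/2}\diag(dQ,I_d)\bar R^{1/2}.
\]
This matrix has the form $A^HQA$ plus a constant positive semi-definite matrix. By Lemma~\ref{inv}(a) it is $(\ell-1)^{-1}$-concentrated, so we may replace $Q$ by $\E Q$ at a cost of $C/d$.

{\it Step 3: the mean.} Let $P=(I+NN^H/n_*)^{-1}$. Since $d/\ell=1-\alpha/\ell$, Lemma~\ref{inv}(b) gives
\[
(1+C/d)^{-1}P\preccurlyeq\diag(d\,\E Q,I_d)\preccurlyeq(1+C/d)P .
\]
By monotonicity and Lemma~\ref{smooth}(b), we may replace the middle matrix by $P$ at a cost of $C/d$. We arrive at $\Ea(\bar R^{1/2}P\bar R^{1/2})=\Ea(K)$. Adding the errors proves (\ref{bound}).

\end{document}
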